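\documentclass[reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A sharp locality bound for the cavity method for counting matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine how far each vertex must look in order to count matchings by a local method, such as the cavity method. Fix the temperature and consider simple graphs with $n$ vertices and maximum degree $\Delta\ge2$. The contraction estimate of Bayati and Nair corresponds to a radius of order $\Delta\log n$. This was later lowered to $\sqrt\Delta\log n$, with a decay rate that is optimal on trees. We prove that the worst-case radius needed to write the free energy as a sum of local terms, with error $1/n$, is
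\[
\Theta\big(\min\{\Delta^{1/4}\log n,\ n^{1/5}(\log n)^{4/5}\}\big).
\]
The same holds for computing the free energy shifts to accuracy $1/n^2$, both the exact ones and those of the cavity fixed point. The lower bounds come from explicit graphs and apply to every local rule. The upper bounds need no assumption on the girth. They follow from a proof that the worst-case correlation length of random matchings has order $\Delta^{1/4}$.
\end{abstract}
\maketitle

\section{INTRODUCTION}

\subsection{Motivation}

The cavity method writes the free energy of a large system as a sum of free energy shifts, and computes each shift by passing messages along the edges. After $r$ rounds a vertex has heard only from the vertices within distance $r$. The speed of the method, and of any distributed algorithm that might replace it, is therefore limited by the distance over which the shifts depend on the graph.

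For matchings, Bayati and Nair \cite{BN} bounded this distance through a contraction estimate on trees. In this paper we find its true order at every fixed temperature. It can be polynomial in the number of vertices, which rules out polylogarithmic-time distributed counting of this kind. It is nevertheless much smaller than the decay rate on trees suggests.

\subsection{The matching problem}

Zdeborov\'a and M\'ezard \cite{ZM} derived the cavity equations for matchings. Bayati and Nair proved that the equations converge on every graph and give the correct shifts when the girth is large. At a fixed temperature their errors decay as $\exp(-\Omega(r/\Delta))$ with the radius $r$, where $\Delta$ is the maximum degree. Bayati, Gamarnik, Katz, Nair and Tetali \cite{BGKNT} improved this to $\exp(-\Omega(r/\sqrt\Delta))$, for the exact shifts on all graphs. The regular tree attains that rate. Sinclair, Srivastava, \v Stefankovi\v c and Yin \cite{SSSY} replaced $\Delta$ by the connective constant. Feng and Yin \cite{FY} used the rate of \cite{BGKNT} to sample matchings in $O(\sqrt\Delta\log^3n)$ distributed rounds.

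Recent work removes the degree from the bounds on spectral independence \cite{CCZ} and on the mixing of Glauber dynamics \cite{MY}, and gives deterministic approximate counting in quasipolynomial time \cite{YZ}. One might hope that the degree can be removed from the radius as well. We show that it cannot. As far as we know, $O(\sqrt\Delta\log n)$ was the best general bound on the radius, and no lower bound polynomial in $n$ was known.

\subsubsection{Problem setup and notation}

All graphs $G=(V,E)$ are finite and simple. We write $a,b,v$ for vertices and $i,j$ for edges. The neighbors of $a$ form the set $N(a)$, and the edges at $a$ form the set $E(a)$. The graph $G_a$ is $G$ with $a$ removed. The ball $G(a;r)$ is the subgraph induced by the vertices within distance $r$ of $a$, rooted at $a$.

Fix $\lambda>0$. The Gibbs distribution on matchings is
\[
P_G(M)=\lambda^{|M|}/Z_G,\qquad Z_G=\sum_M\lambda^{|M|}.
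\]
This is the model of \cite{BN} with $\lambda=e^{2\beta}$, where the partition function has an extra factor $e^{-\beta|V|}$. We drop this factor and the factor $-1/\beta$, and call $\log Z_G$ the free energy. The positive constants $c,C$ and all implied constants depend only on $\lambda$, unless we say otherwise.

Let $s_i$ be the indicator of $i\in M$ and let $m_a$ be the indicator that $a$ is unmatched. Put $p_i=\E s_i$ and $q_a=\E m_a=Z_{G_a}/Z_G$. Thus $\log q_a$ is the \emph{exact free energy shift} at $a$. We will use the standard bounds
\begin{equation}\label{eq:triv}
p_i\le\frac{\lambda}{1+\lambda},\qquad q_a\ge\frac1{1+\lambda\deg a}.
\end{equation}

The cavity equations are
\begin{equation}\label{eq:cav}
x_{a\to b}=\Big(1+\lambda\sum_{v\in N(a)\setminus b}x_{v\to a}\Big)^{-1}.
\end{equation}
They have a unique positive solution on every graph \cite[Theorem 3.2]{BN}. It defines
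\[
\hat q_a=\Big(1+\lambda\sum_{b\in N(a)}x_{b\to a}\Big)^{-1},\qquad
\hat p_{(a,b)}=\frac{\lambda x_{a\to b}x_{b\to a}}{1+\lambda x_{a\to b}x_{b\to a}},
\]
and $\log\hat q_a$ is the \emph{cavity shift} at $a$. The bounds \eqref{eq:triv} hold for these values too. For $i=(a,b)$ we have $\hat q_a=x_{a\to b}(1-\hat p_i)$ and $\hat p_i=\lambda\hat q_ax_{b\to a}$. Hence
\begin{equation}\label{eq:bethe}
\hat q_a+\sum_{j\in E(a)}\hat p_j=1,\qquad \hat p_i(1-\hat p_i)=\lambda\hat q_a\hat q_b .
\end{equation}

\subsection{The locality results for the matching problem}

An \emph{$r$-local rule} is any real function $\Phi$ of the isomorphism type of $G(a;r)$. It may depend on $n$, $\Delta$, $\lambda$ and an accuracy $\epsilon$. Consider the following three tasks.
\begin{align*}
&\text{(F) the free energy:}&&\Big|\log Z_G-\sum_a\Phi(G(a;r))\Big|\le\epsilon,\\
&\text{(S) the exact shifts:}&&|\log q_a-\Phi(G(a;r))|\le\epsilon/n\quad\text{for all }a,\\
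&\text{(C) the cavity shifts:}&&|\log\hat q_a-\Phi(G(a;r))|\le\epsilon/n\quad\text{for all }a.
\end{align*}
Let $R_F$, $R_S$ and $R_C$ be the least radii at which one rule performs the respective task on all graphs with at most $n$ vertices and maximum degree at most $\Delta$. These radii are lower bounds on the number of rounds of message passing. Vertex identifiers do not help, since one can average a rule over their assignments.

\begin{theorem}\label{th:main}
Fix $\lambda,\delta>0$. Let $n$ be sufficiently large, $\Delta\ge2$ and $1/n\le\epsilon\le1$. Suppose that $\Delta\le n^{4/5-\delta}$ or that $\epsilon\le n^{-\delta}$. Then each of $R_F$, $R_S$ and $R_C$ is $\Theta(\Lambda)$, where
\[
\Lambda=\min\{\Delta^{1/4}\log n,\ n^{1/5}(\log n)^{4/5}\}.
\]
The implied constants depend only on $\lambda$ and $\delta$.
\end{theorem}

The exponent $1/4$ is that of the worst-case correlation length. The distance between two edges is the least distance between their endpoints.

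\begin{theorem}\label{th:corr}
For every $\lambda>0$ there are $c,C>0$ such that the following hold for all $\Delta\ge2$ and $r\ge1$.
\begin{itemize}
\item[(i)] In every graph of maximum degree at most $\Delta$, any edges $i,j$ at distance at least $r$ satisfy
$|\Cov(s_i,s_j)|\le C\exp(-cr/\Delta^{1/4})$.
\item[(ii)] Some graph of maximum degree at most $\Delta$ has edges $i,j$ at distance at least $r$ with
$\Cov(s_i,s_j)\ge c\Delta^{-4}\exp(-Cr/\Delta^{1/4})$.
\end{itemize}
\end{theorem}

\begin{remark}
There is no conflict with the optimality of $\sqrt\Delta$ on the tree. That rate describes the joint influence of about $\Delta^r$ boundary vertices, and a graph on $n$ vertices has room for them only when $r\lesssim\log n/\log\Delta$. Iterating \eqref{eq:cav}, however, does converge at the tree rate. On a $\Delta$-regular graph, from a constant start, it is the map $x\mapsto1/(1+\lambda(\Delta-1)x)$, whose derivative at the fixed point is $-1+\Theta(\Delta^{-1/2})$.
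\end{remark}

\begin{remark}
The proofs are arranged as follows. Section \ref{sec:lower} gives the examples and all the lower bounds. Section \ref{sec:decay} proves the decay of correlations. Section \ref{sec:local} deduces the upper bounds of Theorem \ref{th:main} and a consequence for distributed sampling.
\end{remark}

\section{The lower bounds on a blown-up cycle}\label{sec:lower}

For even $L\ge4$, let $C_L[D]$ be the graph with layers $V_\ell$, $\ell\in\mathbb Z/L$, of $D$ vertices each, in which consecutive layers are completely joined. It is $2D$-regular. We will show that an excess of matching edges between two layers persists, with alternating sign, over about $D^{1/4}$ layers. We begin with some tools that hold on every graph.

\subsection{Two variance bounds}

Call an edge \emph{free} in $M$ if both of its endpoints are unmatched. For every function $f$ on matchings,
\begin{equation}\label{eq:add}
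\lambda\E\big[\mathbf 1_{\{i\text{ free}\}}f(M+i)\big]=\E[s_if(M)].
\end{equation}
Put $\nabla_if(M)=f(M+i)-f(M)$ if $i$ is free, and $\nabla_if(M)=0$ otherwise. The Glauber dynamics adds each free edge at rate $\lambda$ and removes each edge of $M$ at rate $1$. It is irreducible and reversible, with generator and Dirichlet form
\[
\cL f=\lambda\sum_i\nabla_if+\sum_{i\in M}\big(f(M-i)-f(M)\big),\qquad
\cE(f,g)=-\E[f\cL g]=\lambda\E\sum_i\nabla_if\,\nabla_ig .
\]
We write $\cE(f)$ for $\cE(f,f)$.

The matchings in which $i$ is free are the matchings of the graph $H_i$ obtained by removing both endpoints of $i$. The symbols $\E^i,\cL^i,\cE^i$ refer to $H_i$. A \emph{form} is a family $\omega=(\omega_i)_{i\in E}$, where $\omega_i$ is a function on the matchings of $H_i$. We set $\omega_i(M)=0$ when $i$ is not free. For example, $\nabla f$ is a form. Define
\[
\langle\omega',\omega\rangle=\lambda\E\sum_i\omega'_i\omega_i=\sum_ip_i\E^i[\omega'_i\omega_i],
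\qquad
(\cA\omega)_i=-\cL^i\omega_i+(1-\lambda)\omega_i+\lambda\sum_{a\in i}\sum_{j\in E(a)}\omega_j .
\]
The next lemma is an identity of Bochner type; see \cite{BCDP,GJMPPS}.

\begin{lemma}\label{le:comm}
We have $\nabla\cL f=-\cA\nabla f$, and
\begin{equation}\label{eq:boch}
\langle\omega',\cA\omega\rangle=\sum_ip_i\cE^i(\omega'_i,\omega_i)+(1-\lambda)\langle\omega',\omega\rangle
+\lambda^2\sum_a\E\Big[\sum_{j\in E(a)}\omega'_j\sum_{j\in E(a)}\omega_j\Big].
\end{equation}
In particular $\E(\cL f)^2=\langle\nabla f,\cA\nabla f\rangle$.
\end{lemma}

\begin{proof}
Let $i$ be free in $M$, and consider $\cL f(M+i)-\cL f(M)$. The moves of edges disjoint from $i$ are the same at both matchings, and contribute $\cL^i\nabla_if$. The only other move at $M+i$ removes $i$, and contributes $-\nabla_if$. The other moves at $M$ add an edge that meets $i$, and contribute $-\lambda\sum_{j\cap i\ne\emptyset}\nabla_jf$. Since $G$ is simple, the double sum in $\cA$ counts $i$ twice and every other such edge once. This proves the first identity. The others follow from it and the definitions.
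\end{proof}

\begin{lemma}\label{le:var}
For any real weights on the vertices,
\begin{equation}\label{eq:mono}
\Var\Big(\sum_aw_am_a\Big)\le2\sum_aq_aw_a^2 .
\end{equation}
For any real weights on the edges, $f=\sum_iw_is_i$ satisfies
\begin{equation}\label{eq:Lf}
\E(\cL f)^2\le(1+3\lambda)\sum_ip_iw_i^2+\sum_a\frac1{q_a}\Big(\sum_{i\in E(a)}p_iw_i\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first bound is the usual alternating path argument. Let $M,M'$ be independent samples. The components of $M\triangle M'$ are alternating paths and even cycles. Given $M\triangle M'$ and $M\cap M'$, each component is split between $M$ and $M'$ in one of two equally likely ways, independently of the others. In the difference of the two values of $\sum w_am_a$, a cycle contributes nothing, and a path with ends $a,b$ contributes $w_a\pm w_b$ times a fair sign. A vertex $a$ is such an end with probability at most $2q_a$. So twice the variance is at most $4\sum q_aw_a^2$.

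For the second bound, $\nabla_if=w_i$ is constant on the matchings of $H_i$. Hence \eqref{eq:boch} gives
\[
\E(\cL f)^2=(1-\lambda)\sum_ip_iw_i^2+\lambda^2\sum_aq_a\,\E_{G_a}\Big(\sum_{b\in N(a)}w_{(a,b)}m_b\Big)^2 .
\]
In $G_a$, a neighbor $b$ of $a$ is unmatched with probability $p_{(a,b)}/(\lambda q_a)$. Write each second moment as a squared mean plus a variance. The squared means give the last sum in \eqref{eq:Lf}. By \eqref{eq:mono}, the variances contribute at most $4\lambda\sum_ip_iw_i^2$.
\end{proof}

\subsection{The transfer matrix}

In $C_L[D]$, let $K_\ell$ be the number of edges of $M$ between $V_\ell$ and $V_{\ell+1}$. To specify a matching with $K_\ell=k_\ell$ for all $\ell$, choose in each layer the vertices matched to the left and to the right, and then choose the bijections. The number of choices is $\prod_\ell D!/(k_\ell!\,(D-k_{\ell-1}-k_\ell)!)$. Therefore $Z_{C_L[D]}=\tr T^L$, where for $0\le k,k'\le D$
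\[
T(k,k')=\frac{D!\,\lambda^{(k+k')/2}}{\sqrt{k!\,k'!}\,(D-k-k')!}\quad\text{if }k+k'\le D,
\]
and $T(k,k')=0$ otherwise. The matrix $T$ is symmetric and $T^2$ has positive entries. It is invertible, since it is positive on the antidiagonal and vanishes below it.

Let $\tau$ be the Perron eigenvalue and $\phi$ the positive unit eigenvector. Put $\bar k=\sum_kk\phi_k^2$ and $\xi_k=(k-\bar k)\phi_k$. Then $\xi\neq0$ and $\xi\perp\phi$. As $L\to\infty$, the probability that $(K_0,K_t)=(k,k')$ tends to $\phi_kT^t(k,k')\phi_{k'}/\tau^t$. So for every $t\ge0$,
\begin{equation}\label{eq:lim}
\Cov(K_0,K_t)\longrightarrow \xi^{\top}T^t\xi/\tau^t .
\end{equation}

\begin{lemma}\label{le:eig}
Let $\rho=\|T\xi\|/(\tau\|\xi\|)$. For all $D\ge1$ we have $\|\xi\|^2\ge c$ and $\rho\ge\exp(-CD^{-1/4})$.
\end{lemma}

\begin{proof}
Both quantities are positive for each $D$, so we may assume that $D$ is large in terms of $\lambda$. By symmetry, all the $p_i$ have a common value $p$ and all the $q_a$ have a common value $q$, with $q+2Dp=1$.

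Let $U_\ell=D-K_{\ell-1}-K_\ell$ be the number of unmatched vertices in $V_\ell$. By \eqref{eq:mono}, $\Var U_\ell\le2Dq$. By \eqref{eq:add}, $\lambda\E[U_0U_1]=D^2p=(D-Dq)/2$. Since $|\Cov(U_0,U_1)|\le2Dq$, it follows that
\[
\Big|(Dq)^2-\frac D{2\lambda}\Big|\le\Big(2+\frac1{2\lambda}\Big)Dq .
\]
Hence $Dq=\sqrt{D/(2\lambda)}+O(1)$ and $1/4\le Dp\le1/2$. In particular,
\begin{equation}\label{eq:small}
\Var(K_0+K_1)=\Var U_1\le CD^{1/2}.
\end{equation}

We now show that $K_0$ alone has a much larger variance. Let $\nu=\lceil D^{1/4}\rceil$, let $L>4\nu$, and apply \eqref{eq:Lf} to
\[
f=\sum_{|\ell|<\nu}(-1)^\ell\Big(1-\frac{|\ell|}\nu\Big)K_\ell .
\]
Here $\sum_ip_iw_i^2\le2\nu D^2p\le\nu D$. The sum $\sum_{i\in E(a)}p_iw_i$ vanishes outside $2\nu$ layers. In those layers its absolute value is $Dp/\nu\le1/(2\nu)$, because the signs alternate. Thus
\[
\E(\cL f)^2\le(1+3\lambda)\nu D+\frac{D}{2\nu q}\le CD^{5/4}.
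\]
On the other hand, $\Cov(K_0,-\cL f)=\cE(K_0,f)=D^2p\ge D/4$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:large}
\Var K_0\ge cD^{3/4}.
\end{equation}
By \eqref{eq:small} and \eqref{eq:large}, the correlation coefficient of $K_0$ and $K_1$ is at most $-1+CD^{-1/4}$. Letting $L\to\infty$ and using \eqref{eq:lim}, we get $\|\xi\|^2\ge cD^{3/4}$ and
\[
\rho\ge\frac{|\xi^\top T\xi|}{\tau\|\xi\|^2}\ge1-CD^{-1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:corr}(ii)]
Take $D=\lfloor\Delta/2\rfloor$ and the even number $t\in\{r+1,r+2\}$. The spectral theorem and Jensen's inequality give $\xi^\top T^t\xi/\tau^t\ge\rho^t\|\xi\|^2$. So for large $L$ we have $\Cov(K_0,K_t)\ge c\exp(-CtD^{-1/4})$. This covariance is a sum of $D^4$ covariances of pairs of edges at distance $t-1$.
\end{proof}

Since $\xi\perp\phi$, some eigenvalue of $T$ other than $\tau$ has modulus at least $\rho\tau$. For even $L$ we also have $\tr T^{2L}\le\tau^L\tr T^L$. Therefore
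\begin{equation}\label{eq:gapF}
2\log Z_{C_L[D]}-\log Z_{C_{2L}[D]}\ge\log\frac{\tr T^L}{\tau^L}\ge\log(1+\rho^L)\ge\tfrac12\exp(-CLD^{-1/4}).
\end{equation}

\subsection{The cavity fixed point}

Let $r\ge2$ and $L\ge2r+2$. Every ball of radius $r$ in $C_L[D]$ is then the blown-up path $B$ with layers $V_{-r},\dots,V_r$, rooted in $V_0$.

\begin{lemma}\label{le:cavlow}
The cavity shifts of a vertex of $V_0$ in $B$ and in $C_L[D]$ differ by at least $\exp(-C(r+1)D^{-1/4})$.
\end{lemma}

\begin{proof}
By uniqueness, both fixed points are invariant under automorphisms. On $C_L[D]$, \eqref{eq:bethe} reads $\hat q+2D\hat p=1$ and $\hat p(1-\hat p)=\lambda\hat q^2$. Hence
\[
\hat p\le\frac1{2D},\qquad\hat q\le(2\lambda D)^{-1/2},\qquad 2D\hat p\ge\max\{1-\hat q,2\lambda\hat q^2\}\ge\tfrac12\min\{1,\lambda\}.
\]
So $\alpha=\sqrt{\hat q/(D\hat p)}$ is at most $CD^{-1/4}$.

On $B$, write the vertex value in $V_\ell$ as $\hat qe^{u_\ell}$, and the edge value between $V_\ell$ and $V_{\ell+1}$ as $\hat p(1+y_\ell)$. Put $y_r=-1$, and note that $y_{-1}=y_0$. Then \eqref{eq:bethe} becomes
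\begin{align*}
y_{\ell-1}+y_\ell&=-\alpha^2(e^{u_\ell}-1)&&(0\le\ell\le r),\\
u_\ell+u_{\ell+1}&=\log(1+y_\ell)+\log\Big(1-\frac{\hat p}{1-\hat p}\,y_\ell\Big)&&(0\le\ell<r).
\end{align*}
Let $A=1+2\alpha$ and $z_\ell=|u_\ell|+|y_\ell|/\alpha$. Suppose that $\ell<r$ and $z_\ell\le1/A$. Then $|y_\ell|<1/2$. The two logarithms have opposite signs, and each is at most $2|y_\ell|$ in absolute value. So
\[
|u_{\ell+1}|\le|u_\ell|+2|y_\ell|\le Az_\ell\le1,\qquad|y_{\ell+1}|\le|y_\ell|+2\alpha^2|u_{\ell+1}|.
\]
These give $z_{\ell+1}\le A^2z_\ell$.

Now suppose that $|u_0|\le A^{-2r-2}$. The first equation at $\ell=0$ gives $z_0\le A|u_0|$, and by induction $z_r\le1/A$. This forces $|y_r|<1/2$, a contradiction. Hence $|u_0|>A^{-2r-2}\ge e^{-4\alpha(r+1)}$.
\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{th:main}}

Let $c_0\le1/6$ be a small positive constant, depending on $\lambda$ and $\delta$. Put
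\[
D=\big\lfloor\min\{\Delta/2,(n/\log n)^{4/5}\}\big\rfloor,\quad r=\lfloor c_0D^{1/4}\log n\rfloor,\quad L=2r+2,\quad J=\Big\lfloor\frac n{2LD}\Big\rfloor .
\]
For large $n$ we have $r=\Theta(\Lambda)$, $L\le3c_0D^{1/4}\log n$ and $J\ge1$. If $\Delta\le n^{4/5-\delta}$, then $J\ge n^\delta$. So $J\ge\epsilon n^\delta$ under either hypothesis of the theorem.

Compare $2J$ disjoint copies of $C_L[D]$ with $J$ disjoint copies of $C_{2L}[D]$. Both graphs have $2JLD\le n$ vertices, and all their balls of radius $r$ are isomorphic. A local rule of radius at most $r$ therefore has the same sum on both. By \eqref{eq:gapF}, their free energies differ by at least $\frac12Jn^{-3Cc_0}$. This exceeds $2\epsilon$ when $c_0$ is small and $n$ is large. Hence $R_F>r$.

In the same way, such a rule cannot distinguish the root of $B$ from a vertex of $C_L[D]$. For small $c_0$, Lemma \ref{le:cavlow} shows that their cavity shifts differ by at least $n^{-1/2}>2\epsilon/n$. Hence $R_C>r$.

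Finally, $R_S\ge R_F$. Indeed, order the vertices, and let $G^{\ge a}$ be the subgraph induced by $a$ and the later vertices. Then $\log Z_G=-\sum_a\log q_a(G^{\ge a})$, and a rule for (S) estimates each term within $\epsilon/n$. The estimate at $a$ depends only on $G(a;R_S)$ and the order of its vertices. Averaging over all orders gives a rule for (F) of the same radius. \qed

\section{Decay of correlations}\label{sec:decay}

For an edge $i=(a,b)$ let $\Delta_i=\max\{\deg a,\deg b\}$. Give $i$ the length $\Delta_i^{-1/4}$, and let $d_*$ be the resulting shortest-path distance. Say that $f$ is \emph{supported on} $S\subset V$ if $f(M)$ depends only on the edges of $M$ that meet $S$.

\begin{theorem}\label{th:decay}
For every $\lambda>0$ there are $c,C>0$ with the following property. In any graph, if $f$ is supported on $S$, $g$ is supported on $S'$, and $0\le d\le d_*(S,S')$, then
\[
|\Cov(f,g)|\le Ce^{-cd}\sqrt{\cE(f)\cE(g)} .
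\]
\end{theorem}

Since $\cE(s_i)=p_i\le1$, this contains Theorem \ref{th:corr}(i). The proof follows a classical scheme, which combines a spectral gap with a bound on the speed at which the dynamics carries information \cite{SZ}. We work with the gradient, as in \cite{HS}, and use exponential weights, as in \cite{CT}. The gap is already known. It follows from the $O(|E|(\log^2n+\log(1/\epsilon)))$ mixing time of Miao and Yin \cite{MY}; see also Chen, Chen and Zhang \cite{CCZ}.

\begin{lemma}\label{le:gap}
There is $\gamma=\gamma(\lambda)>0$ such that $\gamma\Var f\le\cE(f)$ for every graph and every $f$.
\end{lemma}

The new ingredient is that the speed is only $O(\Delta^{1/4})$. To prove this we let the weight of an edge depend on the matching. Let $\varphi:V\to\mathbb R$ satisfy
\begin{equation}\label{eq:lip}
|\varphi_a-\varphi_b|\le\theta\Delta_i^{-1/4}\quad\text{for every edge }i=(a,b),\qquad\text{where }\theta=\tfrac14 .
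\end{equation}
Let $h_a=h_a(M)$ be the number of free edges at $a$. For a free edge $i=(a,b)$ define
\[
\kappa_{ab}=\frac{h_b+\sqrt{\Delta_i}}{h_a+h_b+2\sqrt{\Delta_i}},\qquad
\psi_i=\varphi_a+\kappa_{ab}(\varphi_b-\varphi_a).
\]
Since $\kappa_{ab}+\kappa_{ba}=1$, the definition of $\psi_i$ is symmetric in $a$ and $b$. The value $\psi_i$ lies between $\varphi_a$ and $\varphi_b$, closer to the endpoint with more free edges. We write $e^\psi\omega$ for the form $(e^{\psi_i}\omega_i)_i$.

\begin{lemma}\label{le:speed}
Every form $\omega$ satisfies $\langle e^{2\psi}\omega,\cA\omega\rangle\ge-2\lambda\|e^\psi\omega\|^2$.
\end{lemma}

We first deduce the theorem from the two lemmas.

\begin{proof}[Proof of Theorem \ref{th:decay}]
Take $\varphi_a=\frac14\min\{d_*(a,S),d\}$, which satisfies \eqref{eq:lip}. Let $\omega(t)=\nabla e^{t\cL}f$. Then
\[
\Cov(f,g)=\int_0^\infty\langle\omega(t),\nabla g\rangle\,dt .
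\]
By Lemma \ref{le:comm}, $\frac{d}{dt}\omega=-\cA\omega$. So Lemma \ref{le:speed} gives $\frac d{dt}\|e^\psi\omega\|^2\le4\lambda\|e^\psi\omega\|^2$, and hence $\|e^\psi\omega(t)\|\le e^{2\lambda t}\|e^\psi\nabla f\|$.

If $\nabla_if\ne0$, then $i$ meets $S$ and $\psi_i\le1/4$. If $\nabla_ig\ne0$, then $i$ meets $S'$ and $\psi_i\ge(d-1)/4$. Thus
\[
|\langle\omega(t),\nabla g\rangle|\le\|e^\psi\omega(t)\|\,\|e^{-\psi}\nabla g\|\le2e^{2\lambda t-d/4}\sqrt{\cE(f)\cE(g)} .
\]
Lemma \ref{le:gap} and the spectral theorem give $\|\omega(t)\|^2=\cE(e^{t\cL}f)\le e^{-2\gamma t}\cE(f)$. So the integrand is also at most $e^{-\gamma t}\sqrt{\cE(f)\cE(g)}$ in absolute value. Use the first bound up to time $t_0=d/(8\lambda+4\gamma)$ and the second afterwards. This gives
\[
|\Cov(f,g)|\le(\lambda^{-1}+\gamma^{-1})e^{-\gamma t_0}\sqrt{\cE(f)\cE(g)}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{le:speed}}

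Put $\zeta=e^\psi\omega$ and $Q=\sum_ip_i\cE^i(\zeta_i)\ge0$. We apply \eqref{eq:boch} to the forms $e^\psi\zeta$ and $e^{-\psi}\zeta$. The middle term is $(1-\lambda)\|\zeta\|^2$. We bound the other two from below.

\medskip\noindent\emph{The first term.}
Fix $i=(a,b)$, a matching $M$ of $H_i$, and an edge $j$ of $H_i$ that is free in $M$. Let a prime denote the value at $M+j$, and put $\eta=\psi_i'-\psi_i$. Then
\begin{equation}\label{eq:prod}
(e^{\psi_i'}\zeta_i'-e^{\psi_i}\zeta_i)(e^{-\psi_i'}\zeta_i'-e^{-\psi_i}\zeta_i)
=(\zeta_i'-\zeta_i)^2-2(\cosh\eta-1)\zeta_i\zeta_i' .
\end{equation}
Adding $j$ changes each of $h_a,h_b$ by at most $2$. The absolute values of the partial derivatives of $\kappa_{ab}$ in $h_a$ and $h_b$ sum to at most $1/(2\sqrt{\Delta_i})$. Hence $\eta^2\le\theta^2/\Delta_i$. We have $0\le\cosh\eta-1\le\eta^2$ and $2\zeta_i\zeta_i'\le3(\zeta_i')^2+(\zeta_i'-\zeta_i)^2$. So \eqref{eq:prod} is at least
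\[
(1-\theta^2)(\zeta_i'-\zeta_i)^2-3\eta^2(\zeta_i')^2 .
\]
Moreover $\eta=0$ unless $j$ meets $N(a)\cup N(b)$, and a matching contains at most $2\Delta_i$ such edges. By \eqref{eq:add} in $H_i$,
\[
\lambda\E^i\sum_{j\text{ free}}\eta^2(\zeta_i')^2\le\frac{\theta^2}{\Delta_i}\cdot2\Delta_i\,\E^i\zeta_i^2 .
\]
Summing over $i$ with the weights $p_i$, we find that the first term of \eqref{eq:boch} is at least
\begin{equation}\label{eq:first}
(1-\theta^2)Q-6\theta^2\|\zeta\|^2 .
\end{equation}

\medskip\noindent\emph{The last term.}
Fix $M$ and a vertex $a$ with $h_a\ge1$. For a free edge $j=(a,v)$ put $\eta_j=\psi_j-\varphi_a$. Then $|\eta_j|\le\theta$, so
\[
\sinh^2\eta_j\le2\eta_j^2\le\frac{2\theta^2\kappa_{av}}{\sqrt{\Delta_j}}\le\theta^2\Big(\frac{h_v}{\Delta_j}+\frac2{h_a}\Big).
\]
Let $Y_a=\sum_{v\in N(a)}h_v/\Delta_{(a,v)}$. With all sums over the free edges at $a$, the Cauchy--Schwarz inequality gives
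\begin{align*}
\sum_je^{\psi_j}\zeta_j\sum_je^{-\psi_j}\zeta_j
&=\Big(\sum_j\zeta_j\cosh\eta_j\Big)^2-\Big(\sum_j\zeta_j\sinh\eta_j\Big)^2\\
&\ge-\theta^2(2+Y_a)\sum_j\zeta_j^2 .
\end{align*}
An edge $i$ is free with probability $p_i/\lambda$. So the last term of \eqref{eq:boch} is at least
\begin{equation}\label{eq:Y}
-\theta^2\sum_ip_i\sum_{a\in i}\lambda\E^i\big[(2+Y_a)\zeta_i^2\big].
\end{equation}

The quantity $Y_a$ can be as large as the degree. This happens only at matchings with many free edges, which the dynamics leaves quickly, and so we can charge the loss to $Q$. Fix $i=(a,b)$. For a vertex $v$ of $H_i$, let $h_v^i$ be the number of free edges at $v$ in $H_i$. Sum the inequality $\zeta_i(M)^2\le2\zeta_i(M+j)^2+2(\nabla_j\zeta_i(M))^2$ over these edges $j$. A matching has at most one edge at $v$, so \eqref{eq:add} gives
\begin{equation}\label{eq:hardy}
\lambda\E^i[h_v^i\zeta_i^2]\le2\E^i\zeta_i^2+2\cE^i(\zeta_i).
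\end{equation}
We have $h_b\le\Delta_i$. For $v\in N(a)\setminus b$ we have $h_v\le h_v^i+2$ and $\Delta_{(a,v)}\ge\deg a$. Hence
\[
Y_a\le3+\frac1{\deg a}\sum_{v\in N(a)\setminus b}h_v^i ,
\]
and \eqref{eq:hardy} yields $\lambda\E^i[(2+Y_a)\zeta_i^2]\le(5\lambda+2)\E^i\zeta_i^2+2\cE^i(\zeta_i)$. Therefore \eqref{eq:Y} is at least
\begin{equation}\label{eq:last}
-4\theta^2Q-(10\lambda+4)\theta^2\|\zeta\|^2 .
\end{equation}

Adding \eqref{eq:first}, \eqref{eq:last} and the middle term, and using $\theta^2=1/16$, we obtain
\[
\langle e^{2\psi}\omega,\cA\omega\rangle\ge(1-5\theta^2)Q+\big(1-\lambda-10(1+\lambda)\theta^2\big)\|\zeta\|^2\ge-2\lambda\|\zeta\|^2 .
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{le:gap}}

We include a short proof of this known result to keep the paper self-contained.

If $\lambda\le1/2$, then \eqref{eq:boch} gives $\E(\cL f)^2\ge\frac12\cE(f)$. Applying this to eigenfunctions shows that we may take $\gamma=1/2$. This case is due to \cite{CCCYZ}. To reach larger $\lambda$, we first show that for every $\lambda$ and every $f=\sum_iw_is_i$,
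\begin{equation}\label{eq:SI}
\Var f\le(2+4\pi\lambda)\sum_ip_iw_i^2 .
\end{equation}
A degree-free bound of this type was proved in \cite{CCZ}.

Take independent samples $M,M'$ and orient each path of $M\triangle M'$ at random. Count a vertex unmatched in both as a path with no edges. An oriented path $P$ with $|P|$ edges then appears with probability
\[
W(P)=\lambda^{|P|}\big(Z_{G-V(P)}/Z_G\big)^2 .
\]
The same formula, applied to the union, gives the probability that two vertex-disjoint paths both appear. For a path or even cycle with consecutive edges $i_1,\dots,i_k$, put
\[
y_l=(-1)^{l-1}w_{i_l},\qquad\Sigma=\sum_ly_l,\qquad F_z=\sum_lz^{l-1}y_l .
\]
As in Lemma \ref{le:var}, $2\Var f$ is the expected sum of $\Sigma^2$ over all components.

Fix a vertex $a$ and carry out this construction in $G_a$. Let $X=\lambda\sum F_z(aP')$, summed over the paths $P'$ that appear and start in $N(a)$. Here $aP'$ is $P'$ with $a$ put in front. Expand $q_a^2\E X^2\ge0$. The diagonal terms are $\lambda W(aP')F_z(aP')^2$. The other terms are $W(P)F_z(aP')F_z(aP'')$, where $P'$ and $P''$ are disjoint, and $P$ runs backwards along $P'$, through $a$, and then along $P''$. If $a$ lies between the edges $i_t$ and $i_{t+1}$ of $P$, then, in terms of the $y_l$ of $P$,
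\[
F_z(aP')F_z(aP'')=-\sum_{l\le t<m}z^{m-l-1}y_ly_m .
\]
Summing over $a$ therefore gives
\[
\sum_PW(P)\sum_{l<m}(m-l)z^{m-l-1}y_ly_m\le\lambda\sum_PW(P)F_z(P)^2 .
\]
Integrate over $z\in[0,1]$. Hilbert's inequality states that $\int_0^1F_z^2\,dz=\sum_{l,m}y_ly_m/(l+m-1)\le\pi\|y\|^2$. We get
\begin{equation}\label{eq:paths}
\sum_PW(P)\Sigma(P)^2\le(1+2\pi\lambda)\sum_PW(P)\|y(P)\|^2 .
\end{equation}

A cycle of even length $k\ge4$ appears with probability $2\lambda W(P)$, where $P$ is any of the $2k$ oriented paths obtained by removing one of its edges. Each such $P$ determines the cycle, and these paths satisfy $\sum_P\Sigma(P)^2=2\sum_l(\Sigma-y_l)^2\ge k\Sigma^2$. So the cycles with $k\ge2\lambda$ contribute at most the left side of \eqref{eq:paths}. Shorter cycles have $\Sigma^2\le2\lambda\|y\|^2$. The expected sum of $\|y\|^2$ over all components is at most $2\sum_ip_iw_i^2$, and \eqref{eq:SI} follows.

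Now let $\lambda>1/2$ and let $f$ be arbitrary. We use the localization argument of \cite{CFYZ,CE}. Reveal each edge of $M$ at an independent exponential time of rate $1$. Given the history up to time $t$, the rest of $M$ has the Gibbs distribution with activity $\lambda e^{-t}$ on the vertices not yet covered. Use a subscript $t$ for this conditional law, and put $\mathcal V(t)=\E\Var_tf$.

A remaining edge $i$ is revealed at rate $p_{i,t}$, and the martingale $\E_tf$ then jumps by $w_i=\Cov_t(f,s_i)/p_{i,t}$. Hence $\mathcal V'(t)=-\E\sum_ip_{i,t}w_i^2$. The sum equals $\Cov_t(f,\sum_iw_is_i)$. By \eqref{eq:SI} and the Cauchy--Schwarz inequality, it is at most $(2+4\pi\lambda e^{-t})\Var_tf$. Integrating up to $t_1=\log(2\lambda)$ gives $\Var f\le4\lambda^2e^{4\pi\lambda}\mathcal V(t_1)$.

By \eqref{eq:add}, $\cE(f)=\E\sum_{i\in M}(f(M)-f(M-i))^2$. At time $t_1$ the activity is $1/2$, and each edge of $M$ is still hidden with probability $1/(2\lambda)$. The case $\lambda=1/2$ therefore gives $\mathcal V(t_1)\le\cE(f)/\lambda$. So we may take $\gamma=e^{-4\pi\lambda}/(4\lambda)$. \qed

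\section{Locality of the free energy shifts on arbitrary graphs}\label{sec:local}

We now show that the simplest rule is optimal: compute the shift as if the ball were the whole graph.

\begin{theorem}\label{th:ball}
Fix $\lambda>0$. Let $G$ have at most $n$ vertices and maximum degree at most $\Delta$. For a vertex $a$ and $r\ge1$, put $d=\max\{r\Delta^{-1/4},\,r^{5/4}(4n)^{-1/4}\}$. Then
\[
\Big|\log\frac{q_a(G)}{q_a(G(a;r))}\Big|\le Cn^2e^{-cd},\qquad
\Big|\log\frac{\hat q_a(G)}{\hat q_a(G(a;r))}\Big|\le Cn^2e^{-cd}.
\]
\end{theorem}

The proof uses the following lemma. The square root in it is what lets us pass from the exact shifts to the cavity shifts.

\begin{lemma}\label{le:del}
Let $H$ be obtained from $G$ by deleting $k$ edges, each of which has an endpoint at $d_*$-distance at least $d$ from $S\subset V$. Then
\[
\Big|\sum_{a\in S}\big(q_a(G)-q_a(H)\big)\Big|\le Ce^{-cd}\sqrt{k|S|}.
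\]
\end{lemma}

\begin{proof}
Let $f=\sum_{a\in S}m_a$, so that $\cE(f)=\sum_ip_i|i\cap S|^2\le2|S|$. Let $g=\sum\pm s_i$, summed over the $k$ edges with the signs of $\Cov(f,s_i)$. Then $\cE(g)\le k$. By Theorem \ref{th:decay}, one of these edges satisfies
\[
|\Cov(f,s_i)|\le Ce^{-cd}\sqrt{2|S|/k}.
\]
Deleting it is the same as conditioning on $s_i=0$. This changes $\E f$ by $-\Cov(f,s_i)/(1-p_i)$, and $1/(1-p_i)\le1+\lambda$. Deleting an edge does not decrease $d_*$, so we may repeat the argument with the remaining edges. The lemma follows from $\sum_{l\le k}l^{-1/2}\le2\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ball}]
We first check that every vertex at distance $r$ from $a$ has $d_*$-distance at least $d$ from $a$. The bound $r\Delta^{-1/4}$ is clear. Let $n_\ell$ be the number of vertices at distance $\ell$ from $a$. An edge $i$ between distances $\ell$ and $\ell+1$ has $\Delta_i\le n_{\ell-1}+n_\ell+n_{\ell+1}+n_{\ell+2}$. A path to distance $r$ uses such an edge for each $0\le\ell<r$, and these $r$ bounds sum to at most $4n$. By convexity, its length is at least $r(4n/r)^{-1/4}$.

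Let $H$ be obtained by deleting the $k\le n^2$ edges between distances $r$ and $r+1$. The component of $a$ in $H$ is $G(a;r)$. Lemma \ref{le:del} with $S=\{a\}$ gives
\begin{equation}\label{eq:addit}
|q_a(G)-q_a(G(a;r))|\le Cne^{-cd}.
\end{equation}

For the cavity shifts we use graph covers, as in \cite{V}. It is standard that every finite graph has finite covers of arbitrarily large girth. Let $\tilde G$ be a $J$-fold cover of $G$, and let $\tilde H$ be the preimage of $H$. Covering maps preserve degrees, so they do not increase $d_*$. Apply Lemma \ref{le:del} in $\tilde G$ to the $Jk$ deleted edges and to the fiber $S$ of $a$, and divide by $J$:
\[
\Big|\frac1J\sum_{\tilde a\in S}\big(q_{\tilde a}(\tilde G)-q_{\tilde a}(\tilde H)\big)\Big|\le Cne^{-cd}.
\]
The exact values obey $q_a(G)=(1+\lambda\sum_{b\in N(a)}q_b(G_a))^{-1}$. Unroll this recursion at $\tilde a$ to a depth less than half the girth. It is then the iteration of \eqref{eq:cav} on a tree, with some initial values in $[1/(1+\lambda\Delta),1]$. The lifted fixed point of $G$ satisfies the same recursion. So the contraction estimate of \cite[Section 3]{BN} shows that $q_{\tilde a}(\tilde G)\to\hat q_a(G)$ as the girth tends to infinity, uniformly in $\tilde a\in S$. Likewise $q_{\tilde a}(\tilde H)\to\hat q_a(H)$. Hence \eqref{eq:addit} also holds for $\hat q$.

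All four values are at least $1/(1+\lambda n)$, so taking logarithms costs at most a factor $1+\lambda n$.
\end{proof}

\subsection{Proof of the upper bounds in Theorem \ref{th:main}}

Take $r=\lceil C_1\Lambda\rceil$ with $C_1\ge1$. Then $d\ge C_1(\log n)/\sqrt2$ in Theorem \ref{th:ball}. For large $C_1$, both errors are at most $n^{-2}\le\epsilon/n$. So $R_S$ and $R_C$ are $O(\Lambda)$. We showed in Section \ref{sec:lower} that $R_F\le R_S$. \qed

\subsection{Distributed sampling}

In the LOCAL model, message sizes and local computation are unrestricted, and only rounds are counted. To sample a matching, each vertex must output its partner or report that it is unmatched.

\begin{corollary}
Fix $\lambda>0$, and consider graphs with at most $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge2$. In the LOCAL model:
\begin{itemize}
\item[(i)] there is an $O(\Lambda\log^2n)$-round algorithm that reports failure with probability $O(1/n)$ and, conditionally on success, samples $P_G$ within total variation distance $n^{-4}$;
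\item[(ii)] every algorithm whose output law is within total variation distance $n^{-4}$ of $P_G$ on all these graphs needs $\Omega(\Lambda)$ rounds.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that all conditional marginals can be estimated within total variation distance $\eta$ in $t(n,\eta)$ rounds. Then \cite[Theorem 3.2]{FY} gives a sampler of the kind in (i), with error $\eta$, in $O(t(n,\eta/n)\log^2n)$ rounds. Conditioning on the partners of some vertices leaves the Gibbs distribution of an induced subgraph. Its marginals are given by $q_a$ and $p_{(a,b)}=\lambda q_a(G)q_b(G_a)$. Theorem \ref{th:ball} computes them to any fixed inverse polynomial accuracy from radius $O(\Lambda)$. This proves (i).

For (ii), consider the probability that a $t$-round algorithm reports $a$ unmatched, averaged over the identifiers. It is a $t$-local rule within $n^{-4}$ of $q_a$. By \eqref{eq:triv}, its logarithm performs task (S) with $\epsilon=1/n$ when $n$ is large. So $t\ge R_S=\Omega(\Lambda)$.
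\end{proof}

\section{CONCLUSIONS AND FUTURE WORKS}

In this paper we have found how far the locality estimates of Bayati and Nair can be improved at a fixed temperature. In the range of Theorem \ref{th:main}, the degree enters the radius through $\Delta^{1/4}$, and no local method does better. Without a degree bound, and with $\epsilon=1/n$, the radius has order $n^{1/5}(\log n)^{4/5}$.

Two questions remain. The constants in our upper bounds grow exponentially with $\lambda$, through Lemma \ref{le:gap}, so we have not determined the joint dependence on the degree and the temperature. Also, the optimal rule collects a whole ball at each vertex. It would be interesting to find a variant of the cavity equations that reaches the same number of rounds with short messages.

\end{document}
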